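# A short convergence proof for matrix-exponentiated gradient state estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Youssry, Ferrie and Tomamichel proved convergence rates for estimating a quantum state online with the matrix-exponentiated gradient method and random Pauli measurements. We give a short, self-contained proof that treats noise-free and noisy measurements together. It rests on one second derivative, Parseval's identity and a telescoping sum. The same argument lowers the guaranteed number of iterations below the cube root of the original threshold and doubles the admissible range of learning rates.

## I. Introduction

An online estimator of a quantum state revises its guess after every measurement. The matrix-exponentiated gradient (MEG) rule [TRW05] suits this task because each of its iterates is a density matrix. Youssry, Ferrie and Tomamichel [YFT19] showed that, with random Pauli measurements, it converges to the true state at a polynomial rate, with or without shot noise.

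Their proof passes through the Golden–Thompson inequality, a comparison of losses in terms of relative entropy, tensor identities for unitary designs, and a two-stage tail estimate. In this paper we show that none of these is needed. Our contributions are the following.

- We prove the noise-free and noisy rate theorems of [YFT19] by a single argument, using only calculus, linear algebra and elementary probability.
- We improve the iteration threshold and allow learning rates up to $1$ in place of $1/2$.
- We recover the other two convergence theorems of [YFT19] from the same inequality.

*Related work:* The ingredients are classical, and our contribution is to reduce the theorem to them. Telescoping a potential is the method of [TRW05, YFT19], and our potential differs from their relative entropy by a constant. Lemma 1 is also the first lemma of [YFT19]. We prove it by the standard estimate of the Duhamel two-point function (see, e.g., [DLS78]). The same curvature bound is known in optimization from [Nes07].

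Lemma 2 follows the usual descent argument for stochastic gradients, as in [GL13]. Its closest relatives are the one-step bound for noisy Bregman–Kaczmarz iterations [TTL23, Lemma 3.1] and the analysis of quantum Boltzmann machines in [CB23]. The first takes strong convexity as an input. The second combines quantum belief propagation with general convergence theorems. We know of no earlier proof of the rate theorems other than the original one. No cited result is used in the proofs below.

## II. Summary of main results

At step $t$ an observable $X_t$ is measured on the unknown state $\rho$, with average outcome $\hat y_t$. Given a learning rate $\eta_t$, the next estimate is the unit-trace matrix

$$
\hat\rho_{t+1}\propto\exp\Big(\log\hat\rho_t-2\eta_t\big(\operatorname{tr}(\hat\rho_tX_t)-\hat y_t\big)X_t\Big). \tag{1}
$$

Fix $\alpha>0$ and call step $t$ *bad* if $\|\hat\rho_t-\rho\|_F^2\ge t^{-\alpha}$. Let $p_T$ be the probability that a step drawn uniformly from $\{1,\dots,T\}$ is bad. This probability is also taken over the measurement choices and outcomes.

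We first recall the statement to be proved. Let $d$ be the dimension, $\hat\rho_1=I/d$, and $\eta_t=\eta_0t^{-\beta}$ with $0<\eta_0<\frac12$. There are two cases.

- *Noise-free measurements:* $\beta=0$ and $0<\alpha<1$. Put $\nu=0$.
- *Measurements with $N$ shots:* $0<\alpha<\frac12$ and $\frac12<\beta<1-\alpha$. Put $\nu=\zeta(2\beta)/N$, where $\zeta(2\beta)=\sum_{t\ge1}t^{-2\beta}$.

The main result of [YFT19, Secs. IV B and IV C] is that, in both cases and for every $\delta\in(0,1)$, one has $p_T\le\delta$ whenever $T>T_0$, where

$$
T_0=\left(\frac{K+2}{\delta}\right)^{\frac{3}{1-\alpha-\beta}},
\qquad
K=\frac{d^2-1}{\eta_0d}\left(\log d+\frac{2\eta_0^2\,\nu}{1-2\eta_0}\right). \tag{2}
$$

In particular, $p_T\to0$. We prove the stronger bound

$$
p_T\le K\,T^{-(1-\alpha-\beta)}\qquad\text{for all }T\ge1. \tag{3}
$$

The idea is that the weighted total error $\sum_t t^{-\beta}\|\hat\rho_t-\rho\|_F^2$ has mean at most $K$, and each bad step up to time $T$ contributes at least $T^{-\alpha-\beta}$ to it.

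## III. Preliminaries

### A. Problem statement

Let $\rho$ be any state of $m\ge1$ qubits, and let $d=2^m$. Logarithms are natural. Each $X_t$ is drawn uniformly from the $d^2-1$ non-identity Pauli operators, independently of the past. The value $\hat y_t$ is the average of $N$ independent $\pm1$ outcomes, each with mean $\operatorname{tr}(\rho X_t)$.

Given $X_t$ and the past, the noise $\xi_t=\hat y_t-\operatorname{tr}(\rho X_t)$ therefore has mean zero and variance at most $1/N$. For noise-free measurements $\xi_t=0$, and we read $1/N$ as $0$. Learning rates are deterministic. We write

$$
a_t=\operatorname{tr}\big((\hat\rho_t-\rho)X_t\big),\qquad
\epsilon_t=\mathbb E\,\|\hat\rho_t-\rho\|_F^2,\qquad
c=\frac{d}{d^2-1}.
$$

The Pauli operators divided by $\sqrt d$ form an orthonormal basis of the Hermitian matrices. The matrix $\hat\rho_t-\rho$ is traceless and independent of $X_t$, so Parseval's identity gives

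$$
\mathbb E\,a_t^2=c\,\epsilon_t. \tag{4}
$$

### B. The MEG rule in additive form

Adding a multiple of $I$ to the exponent in (1) does not change the normalized state. Hence, for a fixed positive definite initial state $\hat\rho_1$, we have $\hat\rho_t=e^{G_t}/\operatorname{tr}e^{G_t}$, where

$$
G_1=\log\hat\rho_1,\qquad G_{t+1}=G_t+s_tX_t,\qquad s_t=-2\eta_t(a_t-\xi_t). \tag{5}
$$

## IV. Convergence analysis

We prove two lemmas that hold for arbitrary learning rates, and then deduce the convergence statements.

### A. General bounds for the MEG rule

The first lemma controls the change of the normalization in one step.

**Lemma 1.** *Let $G$ and $X$ be Hermitian with $X^2\le I$, and let $\sigma=e^G/\operatorname{tr}e^G$. For every real $s$,*

$$
\log\operatorname{tr}e^{G+sX}\le\log\operatorname{tr}e^G+s\operatorname{tr}(\sigma X)+\frac{s^2}{2}.
$$

*Proof.* Put $H=G+sX$ and $Z(s)=\operatorname{tr}e^H$. Integrating the $u$-derivative of $e^{uA}e^{(1-u)B}$ gives $e^A-e^B=\int_0^1e^{uA}(A-B)e^{(1-u)B}\,du$. Thus

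$$
\frac{d}{ds}e^H=\int_0^1e^{uH}Xe^{(1-u)H}\,du,
\qquad\text{and so}\qquad Z'(s)=\operatorname{tr}(Xe^H).
$$

Differentiate once more and evaluate the trace in an orthonormal eigenbasis of $H$, with eigenvalues $h_i$. By convexity of the scalar exponential,

$$
Z''(s)=\sum_{i,j}|X_{ij}|^2\int_0^1e^{uh_i+(1-u)h_j}\,du
\le\sum_{i,j}|X_{ij}|^2\,\frac{e^{h_i}+e^{h_j}}{2}
=\operatorname{tr}(X^2e^H)\le Z(s).
$$

Therefore $(\log Z)''\le Z''/Z\le1$. Since $(\log Z)'(0)=\operatorname{tr}(\sigma X)$, Taylor's theorem gives the claim. ∎

Summing this bound along the run controls the accumulated error.

**Lemma 2.** *For every $T\ge1$,*

$$
\sum_{t=1}^T\left(2c\,\eta_t(1-\eta_t)\,\epsilon_t-\frac{2\eta_t^2}{N}\right)\le-\operatorname{tr}(\rho\log\hat\rho_1). \tag{6}
$$

*For $\hat\rho_1=I/d$ the right-hand side is $\log d$.*

*Proof.* Let $\Phi_t=\log\operatorname{tr}e^{G_t}-\operatorname{tr}(\rho G_t)$. Then $\Phi_1$ is the right-hand side of (6). Also $\Phi_t\ge0$, because $\log\operatorname{tr}e^{G_t}\ge\lambda_{\max}(G_t)\ge\operatorname{tr}(\rho G_t)$. By (5) and Lemma 1,

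$$
\Phi_t-\Phi_{t+1}\ge-s_ta_t-\frac{s_t^2}{2}=2\eta_ta_t(a_t-\xi_t)-2\eta_t^2(a_t-\xi_t)^2 .
$$

Take expectations, using $\mathbb E\,a_t\xi_t=0$, $\mathbb E\,\xi_t^2\le1/N$ and (4). This shows that the $t$-th summand of (6) is at most $\mathbb E\,\Phi_t-\mathbb E\,\Phi_{t+1}$. These differences add up to $\Phi_1-\mathbb E\,\Phi_{T+1}\le\Phi_1$. ∎

### B. Convergence rate for noise-free and noisy measurements

The main theorem now follows by counting bad steps within each run.

**Theorem 1.** *Let $\hat\rho_1=I/d$ and $\eta_t=\eta_0t^{-\beta}$, with $0<\eta_0<1$ and $\beta\ge0$. For noise-free measurements put $\nu=0$. For $N$ shots, assume $\beta>\frac12$ and put $\nu=\zeta(2\beta)/N$. Then, for all $\alpha>0$ and $T\ge1$,*

$$
p_T\le C\,T^{-(1-\alpha-\beta)},
\qquad
C=\frac{d^2-1}{d}\cdot\frac{\log d+2\eta_0^2\,\nu}{2\eta_0(1-\eta_0)}.
$$

*Proof.* Let $S=\sum_{t\ge1}t^{-\beta}\|\hat\rho_t-\rho\|_F^2$. Since $1-\eta_t\ge1-\eta_0$ and $\sum_t\eta_t^2/N=\eta_0^2\nu$, letting $T\to\infty$ in Lemma 2 gives $\mathbb E\,S\le C$.

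Each bad step $t\le T$ contributes at least $t^{-\alpha-\beta}\ge T^{-\alpha-\beta}$ to $S$. So the fraction of bad steps in $\{1,\dots,T\}$ is at most $S\,T^{\alpha+\beta-1}$. The expectation of this fraction is $p_T$. ∎

It remains to compare constants.

**Corollary 1** (the rate theorems of [YFT19]). *In both cases of Section II, the bound (3) holds. Consequently $p_T\to0$, and $p_T\le\delta$ for all $T>T_0$.*

*Proof.* For $0<\eta_0<\frac12$ we have $2(1-\eta_0)>1$ and $0<1-2\eta_0<1$. Hence $C\le K$, which gives (3). In both cases $1-\alpha-\beta>0$. If $T>T_0$, then $T^{1-\alpha-\beta}>\big((K+2)/\delta\big)^3>K/\delta$. ∎

In fact $T\ge(K/\delta)^{1/(1-\alpha-\beta)}$ already suffices, and this threshold is smaller than $T_0^{1/3}$. Moreover $S$ is finite almost surely, so the fraction of bad steps is $O(T^{-(1-\alpha-\beta)})$ on almost every run.

### C. Convergence in probability

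The two remaining theorems of [YFT19] involve no random choice of $t$. They also follow from Lemma 2.

**Corollary 2.** *Let $\hat\rho_1$ be positive definite. Then $\epsilon_t\to0$, and hence $\hat\rho_t\to\rho$ in probability, in each of the following cases:*

1. *The measurements are noise-free and $\eta_t=\eta\in(0,1)$.*
2. *There are $N$ shots and $\eta_t=\dfrac{\epsilon_t}{2(\epsilon_t+2v)}$, where $v=\dfrac{d^2-1}{Nd}$.*

*Proof.* In the first case, (6) gives $\sum_t\epsilon_t<\infty$. In the second, $2\eta_t(\epsilon_t+v)\le\epsilon_t\le2$, so the $t$-th summand of (6) is

$$
c\,\eta_t\big(2\epsilon_t-2\eta_t(\epsilon_t+v)\big)\ge c\,\eta_t\epsilon_t\ge\frac{c\,\epsilon_t^2}{4(1+v)}.
$$

Thus $\sum_t\epsilon_t^2<\infty$. In both cases $\epsilon_t\to0$, and Markov's inequality gives convergence in probability. ∎

## V. Conclusion

The convergence rate of MEG follows from a curvature bound, a nonnegative potential and a count of bad steps. The table shows what replaces each part of the original argument.

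| Step | Proof in [YFT19] | This proof |
|---|---|---|
| Normalization | Golden–Thompson, a matrix Jensen inequality and a Hoeffding-type bound, all quoted | $Z''\le Z$, proved directly |
| Lower bound on the potential | Nonnegativity of quantum relative entropy | The largest eigenvalue |
| Progress in one step | A loss comparison with an arbitrary state and an exact formula for the noise | Expansion of a square |
| Average over measurements | A unitary design identity and the swap trick | Parseval's identity |
| Failure probability | An auxiliary exponent, a set of exceptional times, Markov's and Jensen's inequalities | One count of bad steps |

The Pauli operators enter only through $X_t^2\le I$ and (4). For learning rates in $[0,1]$, the lower bound $\mathbb E\,a_t^2\ge c\,\epsilon_t$ is enough. Theorem 1 therefore holds for any ensemble of observables with $X_t^2\le I$ that satisfies this lower bound for some $c>0$, with $1/c$ in place of $(d^2-1)/d$.
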